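# Multi-Model Federated Learning with Shared Features: A Cube-Root Law for the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-model federated learning (FL), a pool of $N$ clients trains $M$ models. The gain is the factor by which joint training beats training each model separately. We determine the minimax gain, up to logarithmic factors, for logistic regression and least squares with bounded features and regularization $1/\kappa$. Suppose that the models come in groups of $R$ that share features but have different labels, and that each client uploads one model-sized message per round. Then
$$\widetilde\Theta\Big(M+M\big(\kappa/(NR)\big)^{1/3}\Big)$$
rounds are necessary and sufficient to reach high accuracy, in the worst case over the data and the dimension. The gain is therefore $\widetilde\Theta(\min\{R,\,1+\kappa/N\}^{1/3})$. The lower bound holds for every randomized protocol, including those with unlimited local computation, a free downlink, and messages that mix all the models.

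**Keywords:** Federated Learning · Multi-Model Training · Communication Complexity

## 1 Introduction

The clients of a federated system often hold data for several learning tasks, while their upload capacity is limited. Bhuyan, Moharir and Joshi [1] asked how much is saved by training these tasks together, and called the saving the *gain*. By comparing convergence upper bounds, they showed that a multi-model variant of FedAvg has gain above one.

Such a comparison cannot tell whether the saving belongs to the problem or comes from slack in FedAvg. It also does not say how large the saving can be. Moreover, the experiments in [1] include two quite different workloads: nine attribute classifiers on one face dataset, and two tasks with nothing in common. Existing analyses treat these alike.

We compare the best joint protocol with the best single-model protocol, for generalized linear models. In this comparison the two kinds of workload behave very differently.

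### 1.1 Our Contributions

We give a protocol, Shared-Sample Training (SST), that trains $M$ models on the same features in $\widetilde O(M+M^{2/3}(\kappa/N)^{1/3})$ rounds (Theorem 1). It extends to any group size $R$, and no protocol improves on it by more than logarithmic factors (Theorem 3).

This determines the gain (Theorem 4). With separate features it is only polylogarithmic. With shared features it grows as $M^{1/3}$ until $M$ reaches $\kappa/N$, even when there are just two clients.

The main technical step is a direct-sum theorem for linear systems that share their matrix (Theorem 2). Every further right-hand side costs as many bits as the first, until it becomes cheaper to send the whole matrix. The usual direct-sum arguments need independent inputs and do not apply here.

### 1.2 Related Work

Multi-model FL was introduced in [2] and analysed in [1]. Later work treats asynchrony [3] and client sampling [4]. These papers give upper bounds for particular algorithms. Assigning clients to models at random is a form of unbiased compression, so [5] yields $\widetilde O(M+\sqrt\kappa+M\sqrt{\kappa/N})$ rounds. The matching lower bound in [5] concerns linear-span methods on general smooth functions.

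Using a subsample as a preconditioner is an established idea [6]. Our upper bound is closest to Jin, Karmarkar, Sidford and Wang [7], who reuse one sample across the subproblems of an accelerated proximal method [8]. SST applies their idea across models as well. We justify the reuse by random rounding, as in [9].

The bit complexity of convex optimization goes back to [10]. The unconditional bounds in [10, 11] do not grow with the condition number, a gap pointed out in [11]. Exact linear system solving needs $\Omega(d^2)$ bits [12], and improved regression protocols appear in [13]. Lower bounds that grow with the condition number are known for matrix-vector queries, both for one system [14] and for several eigenvectors [15]. They do not cover arbitrary messages.

Our lower bound borrows several ideas. Reducing a correlation problem to trace estimation, and deflating before probing a trace, both appear in [16]. The subspace estimate in Lemma 3 follows [17]. The matrix $\Gamma+\operatorname{sgn}(H)$ and its linearization by partial fractions come from the overlap operator of lattice gauge theory [18]. The approximation to the sign function is standard sinc quadrature.

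## 2 Setting

There are $N\ge2$ clients and $M=GR$ models in $\mathbb R^d$, divided into $G$ groups of size $R$. For each group $g$, client $k$ holds $\mathcal N$ feature vectors $x^g_{k,j}$. For each model $m$ in that group, it holds labels $y^{(m)}_{k,j}$. The loss functions are
$$F^{(m)}_k(w)=\frac1{\mathcal N}\sum_{j=1}^{\mathcal N}\Big[\psi(\langle x^g_{k,j},w\rangle)-y^{(m)}_{k,j}\langle x^g_{k,j},w\rangle\Big]+\frac\mu2\|w\|^2,\qquad F^{(m)}=\frac1N\sum_{k=1}^NF_k^{(m)}.$$

**Assumption 1.** All features have norm at most 1, all labels lie in $\{0,1\}$, and $\kappa=1/\mu\ge1$.

**Assumption 2.** The function $\psi$ is fixed, with $|\psi'(0)|\le1$, $0\le\psi''\le1$, $|\psi'''|\le1$ and $\psi''(0)>0$.

Logistic regression is the case $\psi(z)=\ln(1+e^z)$, and least squares is $\psi(z)=z^2/2$. Each $F_k^{(m)}$ is $\mu$-strongly convex and $(1+\mu)$-smooth. The minimizer $w_*^{(m)}$ of $F^{(m)}$ has norm at most $2\kappa$.

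The server holds no data. In each round it sends arbitrary messages to the clients. Each client then uploads $32d$ bits, the size of one model in single precision. These bits may be any function of all the client's data, the messages it has received, and shared randomness.

### 2.1 Performance Metric

As in [1], the error of the server's output $\hat w^{(m)}$ is $\mathbb E\|\hat w^{(m)}-w_*^{(m)}\|$. Fix $\epsilon\le1/4$. Let $T_d(M,R)$ be the least number of rounds that guarantees error at most $\epsilon$ for every model, every $\mathcal N$ and all data. We take the worst case over dimensions up to a cap $\bar d$:
$$T^*(M,R)=\max_{d\le\bar d}T_d(M,R).$$
Put
$$\tau=\max\Big\{1,\Big(\frac{\kappa}{NR}\Big)^{1/3}\Big\},\qquad \Lambda=\ln\frac{MN\bar d\kappa}{\epsilon}.$$
A tilde hides a fixed power of $\Lambda$. The positive constants $c,C$ may change from line to line and depend at most on $\psi$.

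## 3 Algorithm

SST stores one small sample of features for each group. The server uses this sample in every proximal subproblem of every model in the group. Set
$$\lambda=\mu\tau^2\in[\mu,1],\quad q=\frac1{2\tau^2},\quad b=\Big\lceil\frac{150}\lambda\Big\rceil,\quad I=\lceil C\tau\Lambda\rceil,\quad \zeta=\frac{\epsilon}{16\kappa I},\quad E=\lceil C\Lambda\rceil .$$

**Algorithm 1 (SST).**

1. For each group, draw $Eb$ independent uniform pairs $(k,j)$. If some client is drawn more than $6GEb/N+C\Lambda$ times in total, output zero. Otherwise the clients upload the drawn features, which form $E$ batches of size $b$ per group.
2. For each model, set $u_0=v_0=0$. For $i=1,\dots,I$:
   - Round $\mathrm{Inner}(v_{i-1})$ to the nearest point $u_i$ of a grid with spacing $\zeta/\sqrt d$ and a fresh uniformly random shift.
   - Set $v_i=u_i+\frac{1-\sqrt q}{1+\sqrt q}(u_i-u_{i-1})$.
3. Output the projection of $u_I$ onto the ball of radius $2\kappa$.

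**Algorithm 2 ($\mathrm{Inner}(v)$ for model $m$).** Start with $\tilde w=0$. For each of the group's $E$ batches, do the following, and return the final $\tilde w$.

1. Collect $\nabla F_k^{(m)}(\tilde w)$ from all clients. Form $p=\nabla F^{(m)}(\tilde w)+\lambda(\tilde w-v)$.
2. Starting at $w=\tilde w$, take one step for each feature $x$ in the batch:
$$w\leftarrow w-\tfrac1{30}\Big[\big(\psi'(\langle x,w\rangle)-\psi'(\langle x,\tilde w\rangle)\big)x+(\mu+\lambda)(w-\tilde w)+p\Big].$$
3. Replace $\tilde w$ by the starting point of a uniformly chosen one of these $b$ steps.

Vectors are uploaded as points of an $e^{-C\Lambda^2}$-net. Features use a net of the unit ball. Gradients use a net of the ball of radius $e^{C\Lambda^2}$, and zero is sent for a gradient outside it. Each vector takes $O(\Lambda^2)$ rounds.

*Remark 1.* Step 2 of Algorithm 2 is an SVRG step [19] in which the label has cancelled. This is why one sample serves all $R$ models. SST reveals some feature vectors, much as single-example gradients do, and we make no privacy claim.

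## 4 Convergence of SST and a Matching Lower Bound

**Theorem 1.** *Under Assumptions 1 and 2, in every dimension $d\le\bar d$, SST reaches error $\epsilon$ for all $M$ models in $O(M\tau\Lambda^4)$ rounds.*

Per group, a client sends about $1/(N\lambda)$ features and $R\sqrt{\lambda/\mu}$ gradients. Balancing these two costs gives the cube root.

To show that this balance cannot be avoided, we use a two-party problem $\mathrm{Solve}(G,R,d,\chi)$, with $d$ even and $\chi\ge1$. There are $G$ matrices $L_g\in\mathbb R^{d\times d}$ with singular values in $[1/\chi,1]$. There are also unknown vectors $w_{g,1},\dots,w_{g,R}$ of norm at most 1. Alice holds the upper half of each $L_g$ and of each $L_gw_{g,i}$, and Bob holds the lower halves. With probability at least $2/3$, their transcript and shared randomness must determine all the $w_{g,i}$ to within $1/8$.

**Theorem 2.** *Every randomized interactive protocol for $\mathrm{Solve}(G,R,d,\chi)$ exchanges, in the worst case, at least*
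$$\frac{c\,Gd\,\min\{d,R\chi\}}{\ln^C(2GRd\chi)}\quad\text{bits.}$$

Bounded features allow such a system to be embedded in our setting when $\chi^2\approx\kappa/(Nd)$. The two terms in the minimum then meet at $d\approx R\tau$.

**Theorem 3.** *Under Assumptions 1 and 2, if $\bar d\ge R\tau$ and $\epsilon\le10^{-4}/(MN\kappa)$, then $T^*(M,R)=\widetilde\Omega(M\tau)$.*

The bound holds for each admissible $\psi$ separately, and so for logistic regression in particular.

## 5 Advantage of Multi-Model FL over Single-Model FL

We use the gain of [1], with an optimal protocol on both sides:
$$g^*(M,R)=\frac{M\,T^*(1,1)}{T^*(M,R)}.$$

**Theorem 4.** *Under the hypotheses of Theorem 3,*
$$T^*(M,R)=\widetilde\Theta\Big(M+M\Big(\frac{\kappa}{NR}\Big)^{1/3}\Big),\qquad g^*(M,R)=\widetilde\Theta\Big(\min\Big\{R,\,1+\frac\kappa N\Big\}^{1/3}\Big).$$

For $\kappa\ge N$, and ignoring logarithms, this gives the following.

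| Features | Rounds | Gain |
|---|---|---|
| Separate for each model | $M(\kappa/N)^{1/3}$ | $1$ |
| Shared, $M\le\kappa/N$ | $M^{2/3}(\kappa/N)^{1/3}$ | $M^{1/3}$ |
| Shared, $M\ge\kappa/N$ | $M$ | $(\kappa/N)^{1/3}$ |

*Remark 2.* The first row does not contradict [1], whose baseline is FedAvg. It says that once the baseline is optimal, neither scheduling nor coding across models gives a polynomial improvement in the worst case.

## 6 Conclusions

For regularized generalized linear models, the minimax gain is the cube root of the number of models that share features, up to a ceiling set by the conditioning. Both sides of this ratio are worst cases over the dimension, and the gain in a fixed dimension may differ. That question, partial participation, and the non-convex models used in the experiments of [1] remain open.

## A Appendix

### A.1 Method of Analysis

For the upper bound, we show that SST follows, with high probability, a trajectory that does not depend on the stored sample.

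For the lower bound, Alice and Bob hold weakly correlated Gaussian matrices. The correlation changes the scale of their sum, and hence a smoothed count of its eigenvalues. We express this count as the trace of a matrix that has small Frobenius norm and can be applied with a few linear solves. Each right-hand side then gives an independent probe of the trace. A solver that is too cheap would detect a correlation that is too small.

We use four published results.

**Fact 1** ([19, Theorem 1]). Let a $\lambda$-strongly convex function be an average of convex 3-smooth functions. An SVRG epoch with step $1/30$, length at least $150/\lambda$ and a uniformly chosen new snapshot multiplies the expected optimality gap by at most $1/2$.

**Fact 2** ([20, Proposition 4]). Let $\Phi$ be $\lambda$-smooth and $q\lambda$-strongly convex, with minimum $\Phi_*$. Let $u_i=v_{i-1}-(\nabla\Phi(v_{i-1})+e_i)/\lambda$, with $u_0$ and $v_i$ as in Algorithm 1. Then
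$$\sqrt{\Phi(u_i)-\Phi_*}\le(1-\sqrt q)^{i/2}\sqrt{2(\Phi(0)-\Phi_*)}+\sqrt{\tfrac2{q\lambda}}\sum_{j\le i}\|e_j\|.$$

**Fact 3** ([21]). Let Alice and Bob hold the two coordinates of any number of independent pairs of standard Gaussians. An interactive protocol with shared randomness that distinguishes correlation $0$ from correlation $\gamma$, with both error probabilities at most $1/4$, exchanges at least $c/\gamma^2$ bits.

**Fact 4** ([22]). Let $X$ be an $n\times n$ GUE matrix with entry variance $1/n$, and let $\rho$ be the semicircle law on $[-2,2]$. For every interval $\mathcal I$ and $u>0$, the number of eigenvalues in $\mathcal I$ differs from $n\rho(\mathcal I)$ by at least $u$ with probability at most $Cn^Ce^{-cu^c}$.

We also use the standard bound $\Pr(\|X\|>3)\le Ce^{-cn}$.

### A.2 Convergence of SST

Fix a model and drop its index. Let $\operatorname{prox}(v)$ minimize $F(w)+\frac\lambda2\|w-v\|^2$, and let $\Phi(v)$ be the minimum value.

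**Lemma 1.** *For any constant $c_1$, the constants in $E$ and in the nets can be chosen so that every fixed $v$ with $\|v\|\le21\kappa^2$ satisfies $\mathbb E\|\mathrm{Inner}(v)-\operatorname{prox}(v)\|\le e^{-c_1\Lambda}$.*

**Proof of Theorem 1.** Define the *ideal* trajectory by replacing Inner with prox in Algorithm 1, keeping the same grid shifts. It is independent of the sample.

The envelope $\Phi$ is $\lambda$-smooth and $\mu/2$-strongly convex. Its minimizer is $w_*$, and $\operatorname{prox}(v)=v-\nabla\Phi(v)/\lambda$. Rounding moves a point by at most $\zeta$, so Fact 2 applies with $\|e_i\|\le\lambda\zeta$. It gives
$$\|u_i-w_*\|\le4\kappa\tau e^{-i/(3\tau)}+4i\tau^2\zeta\le4\kappa\tau e^{-i/(3\tau)}+\epsilon/4 .$$
Hence the ideal trajectory has $\|v_i\|\le21\kappa^2$ and $\|u_I-w_*\|\le\epsilon/2$.

A randomly shifted grid rounds two points $a,a'$ differently with probability at most $\sqrt d\|a-a'\|_1/\zeta\le d\|a-a'\|/\zeta$. Apply this and Lemma 1 at each ideal point $v_{i-1}$. Except with probability $Ide^{-c_1\Lambda}/\zeta$, Inner and prox are rounded identically at all these points. In that case the actual trajectory equals the ideal one, by induction.

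For large $c_1$, the exceptional probability is at most $\epsilon/(16\kappa)$. By Chernoff's bound, so is the probability of aborting in Step 1. The error never exceeds $4\kappa$, so its expectation is at most $\epsilon$.

Finally, $Gb/N\le151G\kappa/(N\tau^2)\le151M\tau$. Each client therefore uploads $O(M\tau\Lambda)$ features and $MIE=O(M\tau\Lambda^2)$ gradients, at $O(\Lambda^2)$ rounds each. ∎

**Proof of Lemma 1.** With exact uploads, Inner is SVRG on $F+\frac\lambda2\|\cdot-v\|^2$, with independent batches. Fact 1 bounds its mean squared error by $(3/\lambda)2^{-E}\|\operatorname{prox}(v)\|^2$. Also $\|\operatorname{prox}(v)\|\le\|v\|+4\kappa$. So $E=O(\Lambda)$ suffices.

Now compare this run with the quantized run, using the same random choices. A step is nonexpansive in $w$. It is $O(1)$-Lipschitz in $\tilde w$ and in the gradient error, and $O(1+\|w\|+\|\tilde w\|)$-Lipschitz in $x$.

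An epoch thus multiplies $1+\|v\|+\|\tilde w\|$ by $O(b)$, and all norms stay below $(Cb)^E(1+\|v\|)=e^{O(\Lambda^2)}$. The same bounds show that upload errors are amplified by at most $e^{O(\Lambda^2)}$. Sufficiently fine nets make them negligible. ∎

### A.3 Linear Systems That Share a Matrix

For $t\ge3$, put $h=1/\ln t$, $J=\lceil\ln^2t\rceil$, $a_j=e^{jh}$ and
$$s(x)=\frac{2h}{\pi(1+t^{-2})}\sum_{|j|\le J}\frac{a_jx}{x^2+a_j^2}.$$
Theorem 2 rests on three lemmas, which are proved after it.

**Lemma 2.** *The function $s$ has the sign of $x$, satisfies $|s|<1$, and has total variation $O(\ln t)$. For $|x|\le10$,*
$$\frac{ch}{1+t|x|}\le1-|s(x)|\le\frac C{1+t|x|}.\tag{1}$$

**Lemma 3.** *Let $S$ be symmetric of order $p$, with $\|S\|<1$. Let $\Gamma=2Q-I$, where $Q$ is an orthogonal projector of rank $\ell$. Put $D=(I-S^2)^{1/2}$ and $Z=D(\Gamma+S)^{-1}D$. Then*
$$\|Z\|\le2,\qquad \operatorname{tr}Z=2\ell-p-\operatorname{tr}S.$$
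*Let $r$ be the number of nonnegative eigenvalues of $S$, and let $\nu=\operatorname{tr}(I-|S|)$. If $\ell\ge r+2$ and $Q$ is uniformly random, then*
$$\mathbb E\|Z\|_F^2\le2\nu+8(\ell-r)+\frac{16\nu^2}{\ell-r-1}.$$

**Lemma 4.** *Let $H=H_A+H_B$ be symmetric of order $p$, with $\|H_A\|,\|H_B\|\le6$ and $\|H\|\le10$. Define $Z$ from $S=s(H)$ and $\Gamma$. There is a matrix $Y$ with*
$$\operatorname{tr}Y=\operatorname{tr}Z,\qquad\|Y\|_F^2\le C\ln t\,\|Z\|_F^2 .$$
*It can be applied to a vector by a fixed sequence of $O(\ln^2t)$ linear solves and two-term linear combinations with coefficients $O(1)$. Each system has order $O(p\ln^2t)$ and a matrix $K=K_A+K_B$ with*
$$\|K_A\|,\|K_B\|=O(\sqrt{\ln t}),\qquad\|K^{-1}\|=O(t\ln^2t).$$
*Here $K_A$ depends only on $H_A$ and $\Gamma$, and $K_B$ only on $H_B$.*

**Proof of Theorem 2.** In this proof $\Lambda$ denotes $\Lambda_0+\ln(GRd\chi)$, where $\Lambda_0$ is a large absolute constant. Suppose that Solve has a protocol with $\mathcal B$ bits. Set
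$$n=\lfloor d/\Lambda^3\rfloor,\qquad t=\min\{d,\chi\}/\Lambda^4 .$$
For a GUE matrix $X$ of order $n$, let
$$\mathcal D=\sup_x\big|\#\{i:\lambda_i(X)\le x\}-n\rho((-\infty,x])\big|.$$
Apply Fact 4 at the $n$ quantiles of $\rho$. This gives an absolute $\beta\ge4$ such that $W=\Lambda^\beta$ satisfies
$$\Pr(\mathcal D>W/\Lambda^2)\le e^{-10\Lambda}.\tag{2}$$

*Step 0: small parameters.* Take $L_g=I$. Give Alice $GR$ independent uniform points from a $1/2$-separated set of $2^{d/2}$ points in the unit ball of $\mathbb R^{d/2}$, and give Bob zeros. The transcript must identify all the points, so $\mathcal B\ge GRd/2$. This proves the theorem when $t<W^4$.

Assume from now on that $t\ge W^4$, and note that $t\le n$. Put
$$R'=\min\{R,\lfloor n/t\rfloor\},\qquad\gamma=\frac{W^2}{\sqrt{GR'nt}},\qquad\bar\nu=\frac{W^3n}t .$$
Then
$$\gamma\le W^{-2},\qquad \frac{W^2}{\sqrt G}\le\gamma n\le\frac{\bar\nu}W,\qquad\bar\nu\le\frac nW.\tag{3}$$
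We will distinguish correlation $0$ from correlation $\gamma$ with $O(\Lambda^7\mathcal B)$ bits.

*Step 1: a statistic that detects scale.* For $\sigma\in[1,3]$, let $H(\sigma)$ be the real symmetric matrix of order $2n$ that represents $\sigma X-I$. It has the same eigenvalues, each twice. Put $r(\sigma)=2n\rho([1/\sigma,\infty))\le n$.

For every $f$ of bounded variation, integration by parts gives
$$\Big|\operatorname{tr}f(X)-n\int f\,d\rho\Big|\le\mathrm{TV}(f)\,\mathcal D.\tag{4}$$
Combine (4) with (2), Lemma 2 and $\mathcal D\le n$. We obtain
$$\operatorname{Var}\operatorname{tr}s(H(\sigma))\le W^2,\qquad \Psi(\sigma):=\mathbb E\operatorname{tr}s(H(\sigma))=2r(\sigma)-2n+O(W+n\Lambda/t).\tag{5}$$
The last error is at most $n/100$. For $\sigma\ge2$ we have $2r(\sigma)-2r(1)\ge4n\rho([1/2,1])\ge n/2$.

The sequence $(1+\gamma)^{j/2}$ starts at 1 and reaches $[2,3]$ within $2/\gamma$ steps. So some fixed $\sigma\in[1,2]$ satisfies
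$$\Psi(\sigma\sqrt{1+\gamma})-\Psi(\sigma)\ge\gamma n/5.\tag{6}$$

Alice and Bob arrange their Gaussians into GUE matrices $X_{A,g}$ and $X_{B,g}$, for $g\le G$. Let $H_g$ be the real form of
$$\sigma(X_{A,g}+X_{B,g})/\sqrt2-I.$$
Under correlation $0$, the $H_g$ are independent copies of $H(\sigma)$. Under correlation $\gamma$, they are independent copies of $H(\sigma\sqrt{1+\gamma})$. By (3) and (5), the average
$$\Xi=\frac1G\sum_g\operatorname{tr}s(H_g)$$
has variance at most $(\gamma n)^2/W^2$ in both cases. By (6), it suffices to estimate $\Xi$ to within $\gamma n/20$ with probability $0.9$.

*Step 2: estimating the statistic.* Call the input good if all $2G$ matrices have norm at most 3 and each standardized sum has $\mathcal D\le W/\Lambda^2$. This has probability at least $0.99$ under either hypothesis. Fix a good input. Each $H_g$ then satisfies the assumptions of Lemma 4.

With shared randomness, draw a uniform projector of order $2n$ and rank $\ell=\lceil r(\sigma)+2\bar\nu\rceil\le2n$. The number $r_g$ of nonnegative eigenvalues of $H_g$ is $r(\sigma)+O(W+\gamma n)$. So by (3),
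$$\bar\nu+1\le\ell-r_g\le3\bar\nu.$$
By (1) and (4),
$$\operatorname{tr}(I-|s(H_g)|)=O(n\Lambda/t+W)\le\bar\nu.$$
Lemmas 3 and 4 now give matrices $Y_g$ with
$$\operatorname{tr}Y_g=2\ell-2n-\operatorname{tr}s(H_g),\qquad\mathbb E\|Y_g\|_F^2=O(\Lambda\bar\nu).$$

Draw shared independent uniform sign vectors $z_{g,i}$ for $i\le R'$, and let
$$\hat\Xi=2\ell-2n-\frac1{GR'}\sum_{g,i}z_{g,i}^\top Y_gz_{g,i}.$$
For a fixed $Y$, the probe $z^\top Yz$ has mean $\operatorname{tr}Y$ and variance at most $2\|Y\|_F^2$. Hence
$$\mathbb E(\hat\Xi-\Xi)^2=O\Big(\frac{\Lambda\bar\nu}{GR'}\Big)=O\Big(\frac\Lambda W\Big)(\gamma n)^2 .$$
So $|\hat\Xi-\Xi|\le\gamma n/40$ with probability at least $0.99$.

*Step 3: computing the probes.* Consider a system $Ku=f$ from Lemma 4, where both parties know $f$. Pad $K$ with an identity block to order $d/2$, and set
$$L=\frac1\Lambda\begin{pmatrix}K_A&-I\\K_B&I\end{pmatrix},\qquad w=\begin{pmatrix}u\\K_Au\end{pmatrix},\qquad Lw=\frac1\Lambda\begin{pmatrix}0\\f\end{pmatrix}.$$
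Then $\|L\|\le1$ and $\|L^{-1}\|=O(\Lambda^{7/2}t)\le\chi$. In particular $\|w\|\le\chi\|f\|$.

Suppose both parties know a point $w'$ and a radius $\delta$ with $\|w-w'\|\le\delta$. Each can compute its half of $L(w-w')/\delta$, so they can run Solve on it. They run it $O(\Lambda)$ times and keep an answer that lies within $1/4$ of more than half of the answers. Except with probability $e^{-\Lambda}$, that answer has error at most $3/8$, and $\delta$ can be halved.

Thus $O(\Lambda^5)$ calls solve the system to relative accuracy $e^{-\Lambda^4}$. The $R'$ probes of a group use the same matrices, so each call advances all $GR'$ probes at once.

Lemma 4 uses $O(\Lambda^2)$ linear operations, each of norm $e^{O(\Lambda)}$. The total numerical error in $\hat\Xi$ is therefore at most $e^{O(\Lambda^3)-\Lambda^4}\le\gamma n/40$. There are $O(\Lambda^7)$ calls in all, and every halving succeeds with probability at least $0.99$ overall. Calls are cut off after $\mathcal B$ bits, which matters only on inputs that are not good or after a failure.

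The resulting test has error probability below $1/4$. By Fact 3, $\Lambda^7\mathcal B\ge cGR'nt/W^4$. Since $R't\ge\frac12\min\{n,Rt\}$, the theorem follows. ∎

**Proof of Lemma 2.** The function is odd, so let $x=e^u>0$. Poisson summation gives
$$\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{a_jx}{x^2+a_j^2}=\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(u-jh)=1+2\sum_{k\ge1}\operatorname{sech}\Big(\frac{\pi^2k}h\Big)\cos\Big(\frac{2\pi ku}h\Big).$$
This differs from 1 by at most $4\sum_{k\ge1}t^{-\pi^2k}\le t^{-2}$. Let $\phi(x)>0$ be the part of the left side with $|j|>J$. Then
$$\phi(x)/2\le1-s(x)\le\phi(x)+2t^{-2}.$$

We have $1/(et)\le a_{-J}\le1/t$. Summing two geometric series gives $\phi(x)\le(x+1/x)/t$. Together with $s(x)\ge0$, this proves the upper bound in (1).

If $x\ge1/t$, the term $j=-J-1$ contributes at least $ch/(tx)$ to $\phi(x)$. If $x<1/t$, some $a_j$ with $j<-J$ is within a factor $e^2$ of $x$, and its term contributes at least $ch$. This proves the lower bound.

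Finally, each of the $2J+1$ terms of $s$ has total variation $O(h)$. ∎

**Proof of Lemma 3.** The matrix $\Gamma+S$ is invertible because $\Gamma$ is orthogonal and $\|S\|<1$. Put $\Sigma=(I+S)(I-S)^{-1}$.

For $u\in\operatorname{ran}Q$, we have $(\Gamma+S)u=(I+S)u=D\Sigma^{1/2}u$. Therefore
$$Z\Sigma^{1/2}u=Du=(I-S)\Sigma^{1/2}u.$$
In the same way, $Z\Sigma^{-1/2}u=-(I+S)\Sigma^{-1/2}u$ for $u\in\ker Q$. The subspaces $\Sigma^{1/2}\operatorname{ran}Q$ and $\Sigma^{-1/2}\ker Q$ are orthogonal complements. If $P$ is the orthogonal projector onto the first, then
$$Z=2P-I-S .$$
This gives the norm bound and the trace identity.

Work in an eigenbasis of $S$, with the $r$ nonnegative eigenvalues first. Let $P_+$ project onto these coordinates, and write $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Both $\operatorname{tr}\Sigma_1^{-1}$ and $\operatorname{tr}\Sigma_2$ are at most $\nu$.

Realize $\operatorname{ran}Q$ as the range of a $p\times\ell$ standard Gaussian matrix with row blocks $\Omega_1,\Omega_2$. Then $\operatorname{ran}P$ contains the columns of
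$$\begin{pmatrix}I\\ \Theta\end{pmatrix},\qquad\Theta=\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger\Sigma_1^{-1/2}.$$
Hence $\|(I-P)P_+\|_F\le\|\Theta\|_F$. The inverse Wishart mean $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I/(\ell-r-1)$ gives
$$\mathbb E\|\Theta\|_F^2=\frac{\operatorname{tr}\Sigma_2\,\operatorname{tr}\Sigma_1^{-1}}{\ell-r-1}\le\frac{\nu^2}{\ell-r-1}.$$
To finish, write $Z=2(P-P_+)+(2P_+-I-S)$ and use
$$\|P-P_+\|_F^2=\ell-r+2\|(I-P)P_+\|_F^2,\qquad\|2P_+-I-S\|_F^2\le\nu.\qquad∎$$

**Proof of Lemma 4.** *Resolvents.* For $a\ge1/(et)$, let
$$\mathcal H_a=\frac1{1+a}\begin{pmatrix}H&aI\\aI&-H\end{pmatrix},\qquad\text{so that}\qquad \mathcal H_a^{-1}\begin{pmatrix}z\\0\end{pmatrix}=(1+a)\begin{pmatrix}H\\aI\end{pmatrix}(H^2+a^2I)^{-1}z .$$
This matrix splits into two shares of norm $O(1)$, and $\|\mathcal H_a^{-1}\|\le1+et$. Thus $S$ can be applied with $2J+1$ solves.

*Inverting $\Gamma+S$.* Let $\mathcal H=\bigoplus_{|j|\le J}\mathcal H_{a_j}$. Let $U$ be the vertical stack of the blocks $\binom{c_jI}0$, where
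$$c_j^2=\frac{2ha_j}{\pi(1+t^{-2})(1+a_j)}\le h.$$
Then $U^\top\mathcal H^{-1}U=S$ and $\|U\|=O(\sqrt{\ln t})$. Set
$$K=\begin{pmatrix}\Gamma&U^\top\\U&-\mathcal H\end{pmatrix},\qquad V=\begin{pmatrix}I\\\mathcal H^{-1}U\end{pmatrix}.$$
Give Bob the terms of $K$ that contain $H_B$, and give Alice the rest. Block elimination shows that
$$K^{-1}=V(\Gamma+S)^{-1}V^\top-\operatorname{diag}(0,\mathcal H^{-1}).$$
So one solve with $K$ applies $(\Gamma+S)^{-1}$.

We have $V^\top V=\omega(H)$, where for $|x|\le10$,
$$\omega(x)=1+\sum_{|j|\le J}\frac{c_j^2(1+a_j)^2}{x^2+a_j^2}\le1+h\sum_{|j|\le J}\Big(1+\frac{a_j}{x^2+a_j^2}\Big)\le\frac{ChJt}{1+t|x|}.$$
By (1), $\omega(x)\le CJt(1-s(x)^2)$, and so $\|VD^{-1}\|^2\le CJt$. Since $(\Gamma+S)^{-1}=D^{-1}ZD^{-1}$ and $\|Z\|\le2$, we get $\|K^{-1}\|=O(Jt)$.

*Removing the square root.* Put $b_l=4^l/t$ for $0\le l\le\lceil\log_4t\rceil$, and let
$$\alpha(x)=\prod_l\Big(1+\frac{b_l^2}{x^2+b_l^2}\Big),\qquad\frac1{\alpha(x)}=\prod_l\Big(1-\frac{b_l^2}{x^2+2b_l^2}\Big).$$
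Both $\alpha(H)$ and its inverse can be applied with $O(\ln t)$ solves of the form $\mathcal H_a$.

A factor of $\alpha$ with $b_l\le|x|$ is $1+O(b_l^2/x^2)$. A factor with $b_l>|x|$ is $2\exp(-O(x^2/b_l^2))$. These errors sum geometrically. So for $|x|\le10$, $\alpha(x)^2$ is within constant factors of $t/(1+t|x|)$. By (1),
$$ct\le\frac{\alpha(x)^2}{1-s(x)^2}\le Ct\ln t.$$
Define
$$Y=\alpha(H)(\Gamma+S)^{-1}(I-S^2)\alpha(H)^{-1}=\big(\alpha(H)D^{-1}\big)\,Z\,\big(\alpha(H)D^{-1}\big)^{-1}.$$
The first expression shows how to apply $Y$. The second gives its trace and the bound on its Frobenius norm. ∎

### A.4 The Round Lower Bound and the Gain

**Proof of Theorem 3.** We use features in pairs $x,-x$, with labels $y,y'$. A pair contributes
$$\psi(\langle x,u\rangle)+\psi(-\langle x,u\rangle)-(y-y')\langle x,u\rangle$$
to $N\mathcal NF(u)$. The digit $y-y'\in\{-1,0,1\}$ can be chosen separately for each model. Clients not mentioned below have only zero features.

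*The bound $T^*\ge M/32$.* Take $d=1$ and $\mathcal N=2$. Give client 1 the pair $\pm1$, with an independent uniform digit $\pm1$ for each model. Each minimizer has the sign of its digit and magnitude at least $1/(4N)$. By Markov's inequality, the server recovers all $M$ digits with probability at least $0.99$. So client 1 sends at least $M$ bits. This proves the theorem when $\tau\le C\sqrt\Lambda$.

*Embedding Solve.* Otherwise, let $d$ be the largest even integer at most $R\tau$. Put
$$\theta=\psi''(0),\quad\xi=\frac1{144\kappa},\quad l_0=\Big\lceil\log_2\frac1\xi\Big\rceil,\quad\mathcal N=d(1+2l_0),\quad\chi^2=\frac{\theta\kappa}{12N\mathcal N}.$$
Since $\kappa/(Nd)\ge\tau^2$, we have $\chi\ge c\tau/\sqrt\Lambda\ge1$.

Take an instance of $\mathrm{Solve}(G,R,d,\chi)$, with Alice and Bob as clients 1 and 2. Fix a group with matrix $L$, and let $L_k$ be the half held by client $k$. That client has one feature pair for each row of $L_k$. It also has one small pair for each vector $2\xi2^{-l}e_i$, with $i\le d$ and $1\le l\le l_0$. These features are common to the group.

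For the model with unknown vector $w$, client $k$ computes $f_k=2\theta\xi L_k^\top(L_kw)$, which has norm at most $2\xi$. It gives the row pairs digit zero. It uses the digits of the small pairs to write each coordinate of $f_k$ in signed binary, with error at most $2\xi^2$.

Put $\mu'=N\mathcal N\mu$. For every $u$ with $\|u\|\le\xi$,
$$\big\|N\mathcal N\nabla F(u)-(2\theta L^\top L+\mu'I)u+2\theta\xi L^\top Lw\big\|\le\xi^2+6\xi^3+4\sqrt d\,\xi^2\le6\sqrt d\,\xi^2 .$$
The first error comes from $|\psi'(z)-\psi'(-z)-2\theta z|\le z^2$ on the row pairs. The second comes from $|\psi'(z)-\psi'(-z)|\le2|z|$ on the small pairs. The third is the encoding error.

Apply this at $u=\xi(2\theta L^\top L+\mu'I)^{-1}2\theta L^\top Lw$. Strong convexity and the choice of $\chi$ give
$$\|w_*-u\|\le\frac{6\sqrt d\,\xi^2}{\mu'}\le\frac\xi{24},\qquad\|u-\xi w\|\le\frac{\xi\mu'\chi^2}{2\theta}=\frac\xi{24}.$$
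By Markov's inequality, all $M$ outputs are within $\xi/24$ of their minimizers, except with probability $24M\epsilon/\xi\le1/3$. The vectors $\hat w^{(m)}/\xi$ therefore solve the instance.

Alice and Bob can each simulate the server and the other clients. So a $T$-round protocol solves the instance with $64dT$ bits. By Theorem 2,
$$T\ge cG\min\{d,R\chi\}/\Lambda^C=\widetilde\Omega(M\tau).\qquad∎$$

**Proof of Theorem 4.** Theorems 1 and 3 give $T^*(M,R)=\widetilde\Theta(M\tau)$. Their hypotheses also hold for a single model, because $R\tau\ge\max\{1,(\kappa/N)^{1/3}\}$. Hence $T^*(1,1)=\widetilde\Theta(\max\{1,(\kappa/N)^{1/3}\})$. Taking the ratio gives the gain. ∎
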